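# On the Width of the Fragments Needed to Linearize Syntactic Tree Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree kernel machine is linearized by keeping some of its fragments and training a linear classifier on them. We ask how *wide* these fragments must be, where width is the largest number of nodes expanded on one level. Fix a decay factor $0<\lambda<1$, and consider trees with at most $\nu$ productions that the syntactic tree kernel separates with constant margin. If the kernel is unnormalized, or normalized and used without a bias, width $O(\nu^{1/3}\log\nu)$ always suffices to separate the sample. Width $\Omega(\nu^{1/3})$ can be necessary, whatever weights are learned. The lower bound uses a fixed grammar, binary when $\lambda>1/4$, and a sample that is necessarily exponential in the width. For the normalized kernel with a bias, and productions of unbounded length, the upper bound fails: width $\Omega(\sqrt\nu)$ can be necessary.

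## 1 Introduction

The syntactic tree kernel (STK) of Collins and Duffy (2002) represents a parse tree by the counts of exponentially many fragments. Pighin and Moschitti (2010), henceforth PM, mine a subset of these fragments and retrain a linear classifier on it. Their theory supports discarding all fragments above a given size. However, their bound (Lemma 2 in PM) is small only if $\lambda<1/\nu$, where $\nu$ is the maximum tree size.

Their miner grows fragments in two directions: it adds levels, and it expands more nodes per level. Its predecessors (Pighin and Moschitti, 2009a; 2009b) capped the number of nodes expanded in one step, and PM count the removal of this cap among their improvements. They do not quantify what a cap can cost.

In this paper, we determine this cost, up to a logarithmic factor, for the settings of PM's margin analysis. For fixed $0<\lambda<1$ and samples with constant margin, we provide:

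(i) a sample that no linear classifier on fragments of width below $c\nu^{1/3}$ separates. This limits every improvement of PM's lemma, even with retraining;

(ii) a proof that width $O(\nu^{1/3}\log\nu)$ always suffices, for any grammar, if the kernel is unnormalized or the machine has no bias. For the unnormalized kernel we also trade width against the range of the scores, and (i) shows this trade-off to be tight up to logarithmic factors in the exponent;

(iii) a sample, with productions of unbounded length, on which a normalized machine with a bias needs width $\Omega(\sqrt\nu)$.

All results concern exact separation in the worst case. The upper bound shows that a narrow separator exists, and makes no claim that a greedy miner finds it.

In the remainder: Section 2 gives definitions; Section 3 proves (i); Section 4 discusses previous work; Sections 5 and 6 prove (ii) and (iii); Section 7 concludes.

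## 2 Fragment Width in TK Spaces

### 2.1 Syntactic Tree Kernel

By a *node* we mean a non-leaf node, together with its production. A *fragment* $f$ is a connected set of nodes, which are said to be expanded in $f$. Its *size* $s(f)$ is their number, and the size of a tree is defined likewise. The *width* of $f$ is the largest number of its nodes at one depth. If $f$ is grown level by level, this is the largest number of nodes expanded in one step.

Let $\chi_f(u)$ indicate that $f$ occurs rooted at node $u$, and let $t_f(T)=\sum_{u\in T}\chi_f(u)$. By Theorem 1 of PM, the STK is $K(T,T')=\phi(T)\cdot\phi(T')$, where
$$\phi(T)=\sum_{u\in T}\psi(u),\qquad \psi(u)_f=\lambda^{s(f)/2}\chi_f(u).$$
Write $N(T)=\|\phi(T)\|$, and call $Z(u)=\|\psi(u)\|^2$ the *mass* of $u$. Applied to a subtree, $\psi$ and $Z$ refer to its root. We have
$$Z(u)=\lambda\prod_{v}(1+Z(v)),\qquad \max_u\sqrt{Z(u)}\le N(T)\le\sum_u\sqrt{Z(u)},\tag{1}$$
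where $v$ ranges over the non-leaf children of $u$.

On a chain of unary productions, the node $j$ levels above $u$ has mass $\lambda^jZ(u)+\lambda+\dots+\lambda^j$. For $\lambda<1$, call a chain of length $L$ *isolating* if $\lambda^LZ(u)\le1$. Its top node then has mass $O(1)$, and its nodes contribute $O(\sqrt{Z(u)}+L)$ to the sum in Eq. 1.

### 2.2 Margins and Linearized Models

A *sample* is a finite set of trees $T$ with labels $y=\pm1$. Let $R$ be the largest $N(T)$ in it, and let $0<\gamma\le1$. We distinguish three conditions, each required on the whole sample for some unit vector $w$ and bias $b$:

- *plain margin* $\gamma$: $\ y(w\cdot\phi(T)+b)\ge\gamma R$;
- *normalized margin* $\gamma$: $\ y\,w\cdot\phi(T)/N(T)\ge\gamma$;
- *biased normalized margin* $\gamma$: $\ y(w\cdot\phi(T)/N(T)+b)\ge\gamma$.

The first two cover the settings of Lemma 1 and Remark 2 in PM. The third combines their Eqs. 1 and 5.

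A *width-$m$ classifier* is a function $c(T)=v_0+\sum_fv_ft_f(T)$, with arbitrary real coefficients, that uses only fragments of width at most $m$. It *separates* a sample if $y\,c(T)>0$ throughout. Its *spread* is then $\max|c(T)|/\min|c(T)|$ over the sample.

Spread limits the margin. If both labels occur, a hyperplane with margin $\gamma'$ times the radius of the data, under any rescaling of the features, has spread at most $2/\gamma'$.

## 3 Projecting onto Narrow Fragments

Constants in this section depend only on $\lambda$.

**Theorem 1.** *For every $0<\lambda<1$ there are constants $\gamma_0,c_0>0$ and a finite grammar, with at most two children per production if $\lambda>1/4$, such that the following holds. For all $m\ge1$ and $\nu\ge m^2/c_0$, some sample of trees of size at most $\nu$ has plain and normalized margin $\gamma_0$, and:*

*(a) every width-$m$ separator has spread at least $\exp(c_0\nu/m^2)$;*

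*(b) if $\nu\ge m^3/c_0$, there is no width-$m$ separator.*

We first prove two facts about polynomials. Call a string in $\{0,1\}^n$ *intact* if it equals $1^n$, and *defective* otherwise. Let $\mu_1$ be the point mass on $1^n$.

**Lemma 1.** *Let $0<\varepsilon\le1/16$, $r=\lceil7/\varepsilon\rceil$ and $n\ge rm^2$. There are distributions $\mu_0,\mu'$ on defective strings such that every polynomial of degree at most $m$ has the same expectation under $\mu_0$ as under $(1-\varepsilon)\mu_1+\varepsilon\mu'$.*

*Proof.* Lagrange interpolation at the points $1,r,4r,\dots,m^2r$ gives $q(0)=\sum_zL_zq(z)$ for every univariate $q$ of degree at most $m$. Here $L_1>0$, and
$$|L_{rj^2}|=\frac1{rj^2-1}\cdot\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}\le\frac4{rj^2}.$$
So the negative part $L^-$ of $L$ has total weight below $7/r\le\varepsilon$.

Add the same weight at $z=1$ to $L^-$ and to the positive part $L^+$, until $L^-$ has weight $\varepsilon/(1-\varepsilon)$. Taking $q=1$ shows that $L^+$ then has weight $1/(1-\varepsilon)$.

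To define $\mu_0$ and $\mu'$, draw $z$ in proportion to $L^+$ and $L^-$ respectively, and then draw a uniform string with $z$ zeros. The average of a polynomial of degree at most $m$ over such strings is a polynomial of degree at most $m$ in $z$, so the interpolation formula applies to it. □

**Lemma 2.** *With the same parameters, label a $k$-tuple of strings positive if at most $8\varepsilon k$ of them are defective, and negative if all are. If a polynomial $c$ of degree at most $m$ separates these tuples, its spread is at least $e^{\varepsilon k}$. Moreover $k<C_0m$, where $C_0\ge1$ depends only on $\varepsilon$.*

*Proof.* For $\xi\in[0,1]^k$, let $p(\xi)$ be the expectation of $c$ when the strings are independent and the $i$-th has law $(1-\xi_i)\mu_1+\xi_i\mu'$. Then $p$ is multilinear of degree at most $m$.

If $\xi_i\ge\varepsilon$, Lemma 1 lets us replace the $i$-th law by a mixture of $\mu_0$ and $\mu'$ without changing $p$. Hence on $[\varepsilon,1]^k$ the value of $p$ is an average of $c$ over negative tuples. On points of $\{0,1\}^k$ with at most $8\varepsilon k$ ones, it is an average over positive tuples.

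Let $A$ be the maximum of $|p|$ on $[\varepsilon,1]^k$. An affine function $g$ satisfies $g(0)=(g(\varepsilon)-\varepsilon g(1))/(1-\varepsilon)$. Applying this in each coordinate gives $|p|\le A(1+3\varepsilon)^k$ on $\{0,1\}^k$.

Put $\xi^*=(2\varepsilon,\dots,2\varepsilon)$. Then $p(\xi^*)$ is the mean of $p$ over independent bits of mean $2\varepsilon$. These bits include more than $8\varepsilon k$ ones with probability at most $e^{2\varepsilon(e-1)k-8\varepsilon k}\le e^{-4\varepsilon k}$, and otherwise $p>0$. Therefore
$$0<-p(\xi^*)\le Ae^{-\varepsilon k}.\tag{2}$$
Since $A\le\max|c|$ and $-p(\xi^*)\ge\min|c|$, the spread is at least $e^{\varepsilon k}$.

Next take independent $\xi_i\in\{\varepsilon,1\}$ of mean $2\varepsilon$. As $p<0$ on these points, $\mathbb E|p|=-p(\xi^*)$. The standardized variables $\eta_i$ satisfy $\eta_i^2\le1/\varepsilon$, and their products $\eta_I=\prod_{i\in I}\eta_i$ form an orthonormal basis. The maximum $A$ is attained at one of these points. Hence, for $k\ge m$, the expansion $p=\sum_{|I|\le m}\mathbb E[p\eta_I]\,\eta_I$ gives
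$$A\le-p(\xi^*)\sum_{j\le m}\binom kj\varepsilon^{-j}\le-p(\xi^*)\Big(\frac{ek}{\varepsilon m}\Big)^m.$$
With Eq. 2 we obtain $e^{\varepsilon k/m}\le ek/(\varepsilon m)$, which bounds $k/m$ in terms of $\varepsilon$. □

*Proof of Theorem 1.* **Blocks.** Choose $d\ge2$ with $\lambda(1+z)^d>z$ for all $z\ge0$. Any $d\ge\max(2,1/\lambda)$ works, and $d=2$ works if $\lambda>1/4$.

A complete $d$-ary tree of height $j$, with preterminals at height $0$, has mass $Z_j$, where $Z_0=\lambda$ and $Z_{j+1}=\lambda(1+Z_j)^d$. This sequence increases and the recursion has no fixed point, so the sequence is unbounded. Also $\lambda Z_{j+1}\ge(\lambda Z_j)^d$, and $Z_j\le4^{d^j}$ by counting sets of nodes. Thus $Z_j=\exp(\Theta(d^j))$ for large $j$, and consequently
$$\theta:=\prod_{j\ge0}\frac{Z_j}{1+Z_j}>0,\qquad\sum_{j\le h}d^{h-j}\sqrt{Z_j}=O(\sqrt{Z_h}).\tag{3}$$

Set $\varepsilon=\theta/16$, and let $n=d^h$ be the least power of $d$ that is at least $rm^2$. For $x\in\{0,1\}^n$, the *block* $X(x)$ is the complete $d$-ary tree of height $h$ whose $i$-th word is the bit $x_i$. Its root has label P, and its other nodes have label A. Put
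$$\mathrm{sim}(x)=\psi(X(x))\cdot\psi(X(1^n))/Z_h .$$
Among the fragments at the root of $X(1^n)$, those that expand a given preterminal carry a share $\prod_{j<h}Z_j/(1+Z_j)\ge\theta$ of the mass. So $\mathrm{sim}(1^n)=1$, and $0\le\mathrm{sim}(x)\le1-\theta$ for defective $x$.

**The sample.** Let $k\le2C_0m$ be a power of two. Take a complete binary tree with $2k-1$ branching nodes. Below it attach $2k$ isolating chains of a common length $O(n)$. All these nodes have label S.

Below the first $k$ chains, hang $X(x^1),\dots,X(x^k)$. Below each of the others, hang a copy $X'$ of $X(1^n)$ whose root is relabelled P′. The resulting tree has size at most $C_1km^2$. The sample consists of the trees whose tuple $(x^1,\dots,x^k)$ is labelled in Lemma 2.

**The margin.** The branching S-nodes have mass $2^{O(k)}=2^{O(m)}$, whereas $Z_h=\exp(\Omega(m^2))$ for large $m$. By Eqs. 1 and 3, $R=O(k\sqrt{Z_h})$. The vector
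$$w=\big(\psi(X(1^n))-(1-3\theta/4)\,\psi(X')\big)/\sqrt{Z_h}$$
has norm at most $\sqrt2$. Since P and P′ occur only at block roots,
$$w\cdot\phi(T)=\sqrt{Z_h}\Big(\sum_i\mathrm{sim}(x^i)-(1-3\theta/4)k\Big).$$
The sum is at least $(1-\theta/2)k$ on positive trees and at most $(1-\theta)k$ on negative ones. Hence $y\,w\cdot\phi(T)\ge\theta k\sqrt{Z_h}/4=\Omega(R)$, which gives both margins.

**Narrow classifiers.** The trees differ only in their words, and all preterminals lie at one depth. An occurrence of a fragment of width at most $m$ therefore depends on at most $m$ bits. So every width-$m$ classifier is a polynomial of degree at most $m$ in the bits, and Lemma 2 applies.

Take for $k$ the largest power of two not exceeding $\min(\nu/(C_1m^2),\,2C_0m)$. If $\nu\ge2C_0C_1m^3$, then $k>C_0m$ and no separator exists. Otherwise $k>\nu/(2C_1m^2)$, and the spread is at least $e^{\varepsilon k}$. □

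**Remark 1.** In case (b), Gordan's theorem of the alternative gives a distribution on the sample with $\mathbb E[y]=0$ and $\mathbb E[y\,t_f(T)]=0$ for every $f$ of width at most $m$. Under it, every width-$m$ classifier has expected hinge loss at least $1$, which is the loss of the zero function.

**Remark 2.** For binary trees the constant $1/4$ cannot be lowered. At most $4^j$ fragments of size $j$ occur at a node. So for fixed $\lambda<1/4$, PM's truncation argument shows that size, and hence width, $O(\log(2\nu/\gamma))$ suffices.

## 4 Previous Work

Kudo and Matsumoto (2003), Suzuki and Isozaki (2005) and PM select kernel features by weight or by statistical relevance. Paul et al. (2016) preserve the SVM margin with a number of features proportional to the number of support vectors. Azaïs and Ingels (2020) analyze the weight function of the kernel on complete subtrees. We know of no earlier bound on the width that a retrained model needs.

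Our tools come from the study of polynomial threshold functions. Minsky and Papert (1969) gave a DNF on $n$ variables that needs degree $\Omega(n^{1/3})$. Bun and Thaler (2015) proved a lower bound of the form $\exp(\Omega(n/m^2))$ at degree $m$ for a read-once DNF. Bouland et al. (2017) showed that a gapped majority turns high approximate degree into high threshold degree. Lemma 2 is a variant of these results, proved here for completeness, and Lemma 1 follows Špalek's (2008) dual polynomial for OR. The contribution of Theorem 1 is that the STK has constant margin on such a problem.

Klivans and Servedio (2004) sign-represent every $s$-term DNF in degree $O(n^{1/3}\log s)$, by eliminating long terms and approximating short ones. We keep that plan, but their theorem does not apply here. It counts variables, and a tree of unknown shape has exponentially many possible node positions. Our Lemma 4 depends only on the number of variables that are *true*. Sherstov (2018) has bounds of this kind for approximating DNFs with terms of constant length.

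We also use the perceptron bound (Novikoff, 1962), sparsification by random sampling as in Bruck and Smolensky (1992), and the following result.

**Fact 1** (Buhrman et al., 1999; see also Sherstov, 2018, Theorem 1.4). *For $M\ge3$, the conjunction of $n$ bits is approximated within $1/M$ on $\{0,1\}^n$ by a polynomial of degree $O(\sqrt{n\log M})$.*

## 5 Linearizing with Narrow Fragments

Constants in this section are absolute.

**Theorem 2.** *Let $0<\lambda\le1$, consider any sample of trees of size at most $\nu$, and put $\Lambda=\log_2(2\nu/\gamma)$.*

*(a) If the sample has plain margin $\gamma$, then for every $m\ge C\nu^{1/3}\Lambda$ it has a width-$m$ separator with spread at most $\exp(C(\Lambda+\nu\Lambda^3/m^2))$.*

*(b) If it has normalized margin $\gamma$, it has a separator of width at most $C\nu^{1/3}\Lambda/\gamma^2$.*

In other words, at constant plain margin, both parts of Theorem 1 are tight up to logarithmic factors, in the width and in the exponent of the spread.

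### 5.1 Trees as Sparse Vectors

A *path* is a fragment of width one. Let $V$ be the finite set of paths that occur at the root of some sample tree. For $\pi\in V$, let $x_\pi(T)$ indicate that $\pi$ occurs at the root of $T$. Each node of $T$ is the last node of exactly one such path, so $x(T)$ has at most $\nu$ ones.

**Lemma 3.** *On the sample, every polynomial of degree $m\ge1$ in $x(T)$ is a width-$m$ classifier.*

*Proof.* A product of $j\le m$ path variables, with $j\ge1$, either vanishes or equals $\chi_f(\mathrm{root})$, where $f$ is the union of the paths. This $f$ has width at most $j$. Moreover
$$\chi_f(\mathrm{root})=t_f(T)-\sum_gt_g(T),$$
where $g$ ranges over the fragments obtained by attaching $f$ at one child position of a single production. Indeed, the sum counts every non-root occurrence of $f$ once. Each $g$ has the same width as $f$. □

**Remark 3.** Any function on $\ell$ Boolean vectors is a polynomial of degree at most $\log_2\ell$. To see this, split on a variable, interpolate on the larger part, and correct the smaller part using one more literal. So width $\max(1,\log_2\ell)$ separates any labelling of $\ell$ distinct trees, and the samples in Theorem 1(b) must have more than $2^m$ trees.

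### 5.2 Conjunctions of Sparse Vectors

We identify $x\in\{0,1\}^V$ with its set of ones, and write $x_S=\prod_{z\in S}x_z$.

**Lemma 4.** *Let $\mathcal S$ be a finite family of nonempty subsets of $V$, repetitions allowed, in which each element lies in at most $D$ members. Let $0<\delta<1$ and $\Lambda_0=\log_2(2\nu D/\delta)$, and let $r$ be an integer with $\nu^{2/3}\le r\le\nu$. There are polynomials $Q$ and $P_S$, $S\in\mathcal S$, of degree $O(\sqrt r\Lambda_0)$ such that, whenever $|x|\le\nu$,*
$$1\le Q(x)\le e^{O(\nu\Lambda_0/r)},\qquad\sum_{S\in\mathcal S}\Big|\frac{P_S(x)}{Q(x)}-x_S\Big|\le\delta .$$

The proof sums over the runs of a guessing process, weighted so that runs with correct guesses dominate.

*Proof.* Put
$$M=5\nu D/\delta,\qquad L=\lceil4\log_2(5\nu DM)\rceil,\qquad a=\lceil2\nu/r\rceil,\qquad\kappa=r/(2D).$$
Note that $ar\le3\nu$ and $a\le3\sqrt r$.

**States.** A state is a pair $(U,E)$ of subsets of $V$, both initially empty. A member of $\mathcal S$ is *alive* if it is disjoint from $E$. The potential of the state is
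$$\Phi=\min_{H\subseteq U}\Big\{|H|+\kappa\sum_{S\text{ alive}}\big[(1+1/r)^{|S\cap(U\setminus H)|}-1\big]\Big\}.$$
For each state we fix a minimizer $H$. There are two kinds of move, each weighted by a polynomial in $x$.

- *Adoption.* Choose $S$ with $|S\setminus U|\ge r$. Let $B$ consist of the first $r$ elements of $S\setminus U$, in a fixed order, and add $B$ to $U$. The weight is $M\,(|B\cap x|/r)^L$.
- *Refutation.* Choose $z\in H$ and add it to $E$. The weight is $M(1-x_z)$.

An adoption raises $\Phi$ by at most $r$, as the choice $H\cup B$ shows.

A refutation lowers $\Phi$ by at least $r/2$. To see this, let
$$\Gamma=\kappa\sum_{S\ni z,\ S\text{ alive}}(1+1/r)^{|S\cap(U\setminus H)|}.$$
Removing $z$ from $H$ would change the objective by $-1+\Gamma/r$, so minimality gives $\Gamma\ge r$. The refutation kills all members containing $z$. With $H$ unchanged, this lowers the objective by at least $\Gamma-\kappa D\ge r/2$.

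**Histories.** A *history* $h$ is a sequence of moves with at most $a$ adoptions. Since $\Phi$ starts at zero and is nonnegative, a history has at most $2a$ refutations. Throughout it, $\Phi\le3\nu$ and $|U|\le3\nu$.

Let $W_h$ be the product of the weights of the moves in $h$, and put $Q=\sum_hW_h$. This polynomial has degree at most $a(L+2)=O(\sqrt r\Lambda_0)$.

Fix $x$ with $|x|\le\nu$. All weights are nonnegative, and the empty history gives $Q\ge1$. In any state, at most $\nu D$ adoptions and $3\nu$ refutations have nonzero weight. So at most $(5\nu D)^{3a}$ histories have nonzero weight, and each weighs at most $M^{3a}$. This proves the upper bound on $Q$.

From now on we consider only histories of nonzero weight, for which $E\cap x=\emptyset$. Call such a history *good* if its final state satisfies both of the following:

- $H\subseteq x$;
- every member $S\subseteq x$ has $|S\setminus U|<r$.

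We claim that the other, *bad*, histories have total weight at most $2Q/M$.

A bad history with fewer than $a$ adoptions can be extended by a move of weight exactly $M$. Distinct histories have distinct extensions, so these histories weigh at most $Q/M$ in total.

In a history with $a$ adoptions, the adopted sets $B$ are disjoint, so $\sum_B|B\cap x|\le\nu$. By the AM–GM inequality,
$$\prod_B\frac{|B\cap x|}r\le\Big(\frac\nu{ar}\Big)^a\le2^{-a}.$$
These histories therefore weigh at most $(5\nu DM)^{3a}2^{-La}\le1/M\le Q/M$ in total. The claim follows.

**Estimators.** For a history $h$ and a member $S$, put $p_{h,S}=0$ if, in the final state, $S$ is not alive or $|S\setminus U|\ge r$.

Otherwise, $\Phi\le3\nu$ gives $(1+1/r)^{|S\cap(U\setminus H)|}\le7\nu D$. Hence
$$|S\setminus H|\le r+r\log_2(7\nu D)=O(r\Lambda_0).$$
By Fact 1, a polynomial of degree $O(\sqrt r\Lambda_0)$ approximates $x_{S\setminus H}$ within $1/M$. Let $p_{h,S}$ be this polynomial times $x_{z(S)}$, where $z(S)$ is a fixed element of $S$. Finally, put $P_S=\sum_hW_h\,p_{h,S}$.

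Suppose that $h$ is good. If $S\subseteq x$, then $S$ is alive and $|S\setminus U|<r$, so $p_{h,S}$ is within $1/M$ of $1$. If $S\not\subseteq x$, then $S\setminus H\not\subseteq x$ because $H\subseteq x$, so $p_{h,S}$ is within $1/M$ of $0$.

For bad $h$, the error $|p_{h,S}-x_S|$ is at most $2$. For every $h$, it vanishes unless $z(S)\in x$, which holds for at most $\nu D$ members. Therefore
$$\sum_S|P_S-Qx_S|\le\nu D\,(Q/M+4Q/M)=\delta Q.\qquad\square$$

### 5.3 Approximating the Kernel

**Lemma 5.** *Let $Y_1,\dots,Y_J$ be trees of size at most $\nu$, and put $g_j(T)=K(T,Y_j)/N(Y_j)^2$. Let $0<\delta<1$ and $\Lambda_1=\log_2(2\nu J/\delta)$, and let $r$ be as in Lemma 4. There are classifiers $Q,P_1,\dots,P_J$ of width $O(\sqrt r\Lambda_1)$ such that, on the sample,*
$$1\le Q\le e^{O(\nu\Lambda_1/r)},\qquad|P_j/Q-g_j|\le\delta .$$

*Proof.* Fix $Y=Y_j$, and draw a fragment $f$ with probability $\phi(Y)_f^2/N(Y)^2$. Then
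$$g_j(T)=\sum_{u\in T}\mathbb E\big[\chi_f(u)/t_f(Y)\big],$$
and each random variable lies in $[0,1]$.

The fragments of $Y$ that occur at $u$ are determined by the largest common fragment of $u$ with each node of $Y$. So there are at most $2^{\nu^2}$ distinct random variables, over all trees and nodes. By Hoeffding's inequality and a union bound, some $n=O(\nu^4/\delta^2)$ draws estimate all their means within $\delta/(2\nu)$. Thus $g_j$ is within $\delta/2$ of a sum $\sum_{i\le n}c_it_{f_i}$ with $0\le c_i\le1$.

Consider a drawn fragment $f$ and a path $\pi\in V$ ending in the root production of $f$. Let $S(\pi,f)$ be the set of paths that continue $\pi$ to the nodes of $f$. Discard the pair if one of these paths is not in $V$. On the sample,
$$t_f(T)=\sum_\pi x_{S(\pi,f)}(T).$$

A path belongs to $S(\pi,f)$ only if $\pi$ is one of its at most $\nu$ prefixes. So we may apply Lemma 4 to all these sets at once, with $D=\nu nJ$ and error $\delta/2$. Put $P_j=\sum_ic_i\sum_\pi P_{S(\pi,f_i)}$, and apply Lemma 3. □

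*Proof of Theorem 2.* Suppose that labelled vectors $e_i$ of norm at most $1$ have margin $\gamma'$ without a bias. Start from $v=0$, and add $y_ie_i$ to $v$ whenever $y_i\,v\cdot e_i<1$. Each update raises $\|v\|^2$ by at most $3$, and raises the component of $v$ along the separator by at least $\gamma'$. So after $J\le3/\gamma'^2$ updates, $y_i\,v\cdot e_i\ge1$ for all $i$. We write $(Y_j,y_j)$ for the example used in update $j$.

**(a)** We may assume that both labels occur, so that $|b|\le R$. The vectors $(\phi(T)/R,1)/\sqrt2$ then have margin $\gamma/2$ without a bias. Hence, with $J\le12/\gamma^2$, the function
$$F(T)=\frac12\sum_jy_j\Big(\frac{N(Y_j)^2}{R^2}\,g_j(T)+1\Big)$$
satisfies $1\le yF\le J$ on the sample.

Apply Lemma 5 with $\delta=1/(2J)$, replace each $g_j$ by $P_j/Q$, and multiply by $Q$. The replacement changes $F$ by at most $1/4$. We obtain a separator of width at most $C'\sqrt r\Lambda$ and spread at most $2J\,e^{O(\nu\Lambda/r)}$. Now take $r=\min(\nu,\lfloor(m/(C'\Lambda))^2\rfloor)$, which is at least $\nu^{2/3}$ if $C\ge2C'$.

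**(b)** Put $\tau=\ln N(T)$ and $\tau_j=\ln N(Y_j)$. With $J\le3/\gamma^2$, we have
$$y\sum_jy_j\,g_j(T)\,e^{\tau_j-\tau}\ge1 .$$
The coefficients $e^{\tau_j}$ may be exponentially far apart, so we first shrink the gaps between them.

Counts are integers between $0$ and $\nu$, so $K(T,Y)\le\nu\min(N(T),N(Y))^2$. That is,
$$0\le g_j(T)\le\nu\min\big(1,e^{2(\tau-\tau_j)}\big).$$
Let $G=\ln(2J\nu)$, and let $\sigma(z)$ be the total length of $(-\infty,z]\cap\bigcup_j[\tau_j-G,\tau_j+G]$. Then $\sigma$ is nondecreasing and 1-Lipschitz, with $0\le\sigma\le2JG$. Compare $g_je^{\tau_j-\tau}$ with $g_je^{\sigma(\tau_j)-\sigma(\tau)}$:

- If $|\tau-\tau_j|\le G$, they are equal.
- If $\tau>\tau_j+G$, both exponents are at most $-G$, so both terms lie in $[0,\nu e^{-G}]$.
- If $\tau<\tau_j-G$, both terms lie in $[0,\nu e^{\tau-\tau_j}]\subseteq[0,\nu e^{-G}]$.

Since $\nu e^{-G}=1/(2J)$, it follows that
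$$y\sum_jy_j\,e^{\sigma(\tau_j)}g_j(T)\ge e^{\sigma(\tau)}/2\ge1/2 .$$
Apply Lemma 5 with $\delta=e^{-2JG}/(4J)$ and $r=\lceil\nu^{2/3}\rceil$. Then $\sum_jy_je^{\sigma(\tau_j)}P_j$ separates the sample, and its width is $O(\nu^{1/3}JG)=O(\nu^{1/3}\Lambda/\gamma^2)$. □

## 6 Normalized Machines with a Bias

Theorem 2 omits the third kind of margin. This omission is necessary: a bias lets the machine read $N(T)$, and the norm can encode parity. The next result holds even if the linearized model is given the exact norm and a bias of its own.

**Theorem 3.** *For every $0<\lambda<1$ there are $\gamma_1,c_1>0$ such that, for all large $\nu$, some sample of trees of size at most $\nu$, with productions of unbounded length, has biased normalized margin $\gamma_1$ and the following property. No function $c(T)/N(T)+v$, with $v\in\mathbb R$ and $c$ of width at most $c_1\sqrt\nu$, separates it.*

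*Proof.* Put $\rho=1+\lambda$, and let $m$ be large and even.

**Switches and hinges.** A *switch* is a node with two possible productions. When *off*, it is a preterminal, so $1+Z=\rho$. When *on*, it has a fixed number of preterminal children, so $1+Z=\rho\beta$. We can make the constant $\beta$ as large as we wish, and we require $\beta\ge2/\lambda$.

A *counter* is a node whose children are $n$ switches. If $j$ of them are on, its mass is $\lambda\rho^n\beta^j$.

A *hinge of value $e$* is a counter with $4m$ switches, $2m+e$ of them on, placed below a unary chain of length $L$. Its top node satisfies
$$1+Z=\alpha(1+\kappa\beta^e),\qquad\alpha=1+\lambda+\dots+\lambda^L,\qquad\kappa=\lambda^{L+1}\rho^{4m}\beta^{2m}/\alpha .$$
At $L=0$ we have $\kappa>1$, and each further node multiplies $\kappa$ by at least $\lambda/2$. So we can fix $L=O(m)$ with $\lambda/2\le\kappa\le1$.

**A mass that encodes parity.** For $z\in\{0,1\}^m$ with $t$ ones, the root of the tree $G(z)$ has the following children:

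- for each $j\in\{0,2,\dots,m\}$, a hinge of value $2(t-j)$, whose switches hold two copies of $z$ and $2m$ constants, $2m-2j$ of them on;
- for each such $j$, the hinge with all these switches negated, of value $-2(t-j)$;
- $m^2$ switches set to $z_i(1-z_{i'})$, of which $t(m-t)$ are on.

The two hinges for $j$ contribute to the mass a factor
$$\alpha^2\kappa\,\beta^{2|t-j|}\big(1+\beta^{-2|t-j|}/\kappa\big)\big(1+\kappa\beta^{-2|t-j|}\big).$$
Since $\sum_j\beta^{-2|t-j|}\le2$, the product of the last two terms over all $j$ lies in $[1,C_2]$, where $C_2=e^{4/\lambda+2}$. Moreover,
$$t(m-t)+2\sum_j|t-j|=m^2/2+m+(t\bmod2).$$
This holds at $t=0$, and passing from $t$ to $t+1$ changes the left side by $4\lfloor t/2\rfloor-2t+1=(-1)^t$. Therefore
$$Z^*\beta^{\,t\bmod2}\le Z(G(z))\le C_2Z^*\beta^{\,t\bmod2},\qquad Z^*=\lambda\alpha^{m+2}\rho^{m^2}\kappa^{m/2+1}\beta^{m^2/2+m}.$$
Here $Z^*=\exp(\Theta(m^2))$, and $Z^*\ge\lambda\rho^{m^2}\beta^{m^2/2}$ because $\kappa\beta\ge1$.

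**The sample.** Let $B$ be a counter with all switches off and $Z^*\le Z(B)\le2Z^*$. For $x\in\{0,1\}^m$, let $X(x)$ be a counter holding $m/2$ copies of $x$. Pad it with off switches so that
$$\beta^{m/2}Z^*/2\le Z(X(1^m))\le\beta^{m/2}Z^*.$$
Then $Z(X(x))\le Z^*$ for $x\ne1^m$. The roots of $B$ and $X$ carry labels used nowhere else.

The tree $T(x,z)$ joins $B$, $X(x)$ and $G(z)$ to a common root by isolating chains of a fixed length $O(m^2)$. Its size is $O(m^2)$. Label it positive if $z$ has even weight, and negative if $z$ has odd weight and $x\ne1^m$. Omit the remaining trees.

**The margin.** The non-root nodes of $B$, $X$ and $G$ have mass $\exp(O(m))$. By Eq. 1, for large $m$,
$$N(T)=O\big(\sqrt{Z(B)}+\sqrt{Z(X(x))}+\sqrt{Z(G(z))}\big),$$
with a constant that depends on $\lambda$ but not on $\beta$. Take
$$w=\psi(B)/\sqrt{Z(B)}+\psi(X(1^m))/\sqrt{Z(X(1^m))},\qquad\|w\|=\sqrt2 .$$
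Then $w\cdot\phi(T)$ lies between $\sqrt{Z(B)}$ and $\sqrt{Z(B)}+\sqrt{Z(X(x))}$, and it equals the upper value when $x=1^m$. So there is $C_3\ge1$, depending only on $\lambda$, such that:

- on positive trees, $w\cdot\phi/N\ge1/C_3$, and $N\le C_3\sqrt{Z^*}$ if $x\ne1^m$;
- on negative trees, $\sqrt{\beta Z^*}\le N\le C_3\sqrt{\beta Z^*}$, and $w\cdot\phi/N\le3/\sqrt\beta$.

Fix $\beta\ge36C_3^2$. The bias $-3/(4C_3)$ then gives a constant margin.

**Narrow classifiers.** The variable switches lie at no more than three depths, and each is a polynomial of degree at most two in $(x,z)$. An occurrence of a fragment depends on a switch only if it expands the switch or is rooted at one of its children. So a classifier $c$ of width below $m/6$ is a polynomial of degree below $m$.

Such a polynomial has the same average over even-weight and odd-weight $z$. Call this average $q(x)$. It also has degree below $m$.

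Suppose that $c+vN$ has the correct sign on the sample. Let $N_0(x)$ and $N_1(x)$ be the averages of $N$ over even-weight and odd-weight $z$. For $x\ne1^m$,
$$-vN_0(x)<q(x)<-vN_1(x).$$
Since $N_0(x)<N_1(x)$, this forces $v<0$, and we rescale so that $v=-1$. Then
$$0<q(x)<C_3\sqrt{\beta Z^*}\quad(x\ne1^m),\qquad q(1^m)>N_0(1^m)\ge\beta^{m/4}\sqrt{Z^*/2}.$$
But $\sum_x(-1)^{|x|}q(x)=0$, so $q(1^m)\le2^mC_3\sqrt{\beta Z^*}$. As $\beta>16$, this is impossible for large $m$. Taking $m=\Theta(\sqrt\nu)$ completes the proof. □

## 7 Conclusions

For fixed $0<\lambda<1$ and a sufficiently small constant margin, the worst-case width needed to linearize an STK machine is $\nu^{1/3}$, up to a logarithmic factor, when the kernel is unnormalized or the machine has no bias. A constant cap on width can therefore fail even after retraining, while a cap of order $\nu^{1/3}\log\nu$ never destroys separability in these settings.

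We have not determined the exponent for normalized machines with a bias. With productions of unbounded length, Theorem 3 places it between $1/2$ and $1$. We also do not know whether the factor $1/\gamma^2$ in Theorem 2(b) is needed.
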